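# A Short Proof of the Error Bound for Mode-Based Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse additive models fitted by a mode-induced metric tolerate skewed and heavy-tailed noise. Deng, Chen, Song and Pan bounded the excess risk of such a model in a reproducing kernel Hilbert space (RKHS) by localized empirical process theory. This paper gives an elementary proof for the same estimator, regularization parameters and bandwidth. We cover the leading eigenspace of the kernel by one net and treat its orthogonal complement by completing a square. The only concentration result used is the bounded differences inequality. The proof removes the sup-norm assumption and lowers the power of the logarithmic factor.

**Keywords:** modal regression; additive models; reproducing kernel Hilbert spaces; error bound

## 1. Introduction

Sparse additive models perform nonparametric estimation and variable selection together. Their theory is well developed for the conditional mean [1,2] and for conditional quantiles [3]. When the noise is skewed or heavy-tailed, the conditional mode is a useful alternative target.

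Yao and Li [4] studied linear modal regression, and Feng et al. [5] placed the nonparametric problem within learning theory. Regularized variants were analyzed in [6,7]. Deng et al. [8] combined the mode-induced metric with the two-fold Lasso-type penalty of [3]. Their Theorem 1 gives the rate $n^{-1/(4+4\alpha)}$, where $\alpha$ describes the eigenvalue decay of the kernel.

The only earlier proof of that theorem known to us is the one in [8], which follows [3]. Besides symmetrization and contraction, it uses a uniform bound for a weighted multiplier process, the comparison of empirical and population norms from [2], a Talagrand-type inequality, and peeling in two parameters.

We show that these four tools can all be omitted. The smoothness penalty dominates a multiple of the squared RKHS norm, and this quadratic term absorbs the fluctuations in all but the leading eigendirections. Since the loss is bounded, a union bound handles the leading ones.

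The individual devices are known. Splitting the kernel spectrum is standard for Rademacher averages [9,10]. Contraction [11] with a penalty inside the supremum appears in Meir and Zhang [12]. Replacing localization by a negative quadratic term is the idea of offset Rademacher complexity [13,14]. The bias estimate is that of [5]. Our contribution is to combine them into a short proof, and we prove each in the form needed.

Section 2 describes the model, and Section 3 contains the whole proof. Section 4, which the proof does not use, examines another normalization of the kernels. Section 5 concludes.

## 2. Methodology

### 2.1. Modal Regression

Let $\mathcal X\subset\mathbb R^p$ be compact, and let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=f^*(X)+\epsilon .$$
Given $X=x$, the noise has a density $q_x$ with mode zero. The mode-based metric is
$$\mathcal R(f)=E\,q_X\big(f(X)-f^*(X)\big).$$
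For a bandwidth $\sigma>0$, its empirical and smoothed versions are
$$\hat{\mathcal R}^\sigma(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad \mathcal R^\sigma(f)=E\hat{\mathcal R}^\sigma(f).$$

We work under the conditions of the comparison theorem of [5], which [8] invokes in its last step. The function $\phi$ is a bounded, even probability density with Lipschitz constant $L=\|\phi'\|_\infty$ and $\mu=\int v^2\phi(v)\,dv<\infty$. Each $q_x$ is twice continuously differentiable, with $|q_x''|\le M$.

A change of variables gives $\mathcal R^\sigma(f)=E\int\phi(v)\,q_X(f(X)-f^*(X)+\sigma v)\,dv$. Since $\int v\phi(v)\,dv=0$, Taylor's formula yields
$$|\mathcal R^\sigma(f)-\mathcal R(f)|\le \tfrac12M\mu\sigma^2\qquad\text{for all } f \text{ and all }\sigma>0. \tag{1}$$

### 2.2. Mode-Based Sparse Additive Models

Let $\mathcal H_j$ be the RKHS of a Mercer kernel $K_j$ on the $j$th coordinate. The additive space $\mathcal H_K=\oplus_j\mathcal H_j$ has kernel $K=\sum_jK_j$ and norm
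$$\|f\|_K^2=\inf\Big\{\sum_j\|f_j\|_{K_j}^2: f=\sum_jf_j\Big\}.$$
As in [8] (Section 3), we assume $\sup_xK(x,x)\le1$. Hence $\|f\|_\infty\le\|f\|_K$, and the empirical norm $\|f_j\|_n=(\frac1n\sum_if_j(x_{ij})^2)^{1/2}$ is at most $\|f_j\|_{K_j}$.

The target is $f^*=\sum_{j\in\mathcal S}f_j^*$ with $\|f_j^*\|_{K_j}\le1$. Put $s=\max\{1,|\mathcal S|\}$. For a fixed $r\ge1$, let $\mathcal F$ consist of the sums $f=\sum_jf_j$ with $\|f_j\|_{K_j}\le r$ for all $j$, each taken together with its decomposition. The estimator is any
$$\hat f\in\arg\max_{f\in\mathcal F}\{\hat{\mathcal R}^\sigma(f)-\Omega(f)\},\qquad \Omega(f)=\lambda_1\sum_{j=1}^p\|f_j\|_n+\lambda_2\sum_{j=1}^p\|f_j\|_{K_j}. \tag{2}$$
Write $\lambda=\lambda_2/r$. Since $\|f_j\|_{K_j}^2\le r\|f_j\|_{K_j}$ on $\mathcal F$,
$$\Omega(f)\ge\lambda\|f\|_K^2\quad(f\in\mathcal F),\qquad\qquad \Omega(f^*)\le s(\lambda_1+\lambda_2). \tag{3}$$
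The proof uses no other property of the penalty.

## 3. Error Analysis

Let $b_1\ge b_2\ge\dots\ge0$ be the eigenvalues of the integral operator of $K$ with respect to the law of $X$. We keep the first assumption of [8], writing $\alpha$ for its exponent, as the theorem there does.

**Assumption 1.** *For some $\alpha\in(0,1)$ and $c_1>0$, we have $b_\ell\le c_1\ell^{-1/\alpha}$ for every $\ell\ge1$.*

For $A\ge2$ and $\tilde p\ge p$, set
$$a=A\log\tilde p,\qquad \gamma=\max\{\sqrt{a/n},\;n^{-1/(2+2\alpha)}\},$$
$$t_0=2\log(2\sqrt3/\log2)+a+2\log\tilde p,\qquad \eta=\max\{1,\sqrt{t_0},t_0/\sqrt n\}.$$
With $\gamma_n\asymp\gamma$ and $\xi=\max\{2c\eta,4\}$ for a constant $c>0$, the parameters chosen in Theorem 1 of [8] and its proof are
$$\lambda_1=\sqrt\xi\,\gamma_n,\qquad\lambda_2=\lambda_1^2,\qquad\sigma=(L\eta\lambda_1)^{1/4}. \tag{4}$$

Below, $C$ and the constants in $\lesssim$ depend only on $\alpha,c_1,c,r,M,\phi$ and the constants in $\gamma_n\asymp\gamma$. They do not depend on $n,p,\tilde p,A$ or $s$. From (4),
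$$\lambda\gtrsim\gamma^2,\qquad\gamma\lesssim\lambda_1\lesssim\sigma^4,\qquad\sigma^2\asymp\eta^{3/4}\sqrt\gamma. \tag{5}$$

We quote two textbook facts.

* **Bounded differences [15].** Suppose a function $Z$ of $n$ independent variables changes by at most $d$ when one variable is changed. Then $Z\le EZ+d\sqrt{nu/2}$ with probability at least $1-e^{-u}$, for each $u>0$.
* **Volume bound ([16], Corollary 4.2.13).** A Euclidean ball of radius $B$ and dimension at most $m$ has a $\delta$-net of at most $(1+2B/\delta)^m$ points.

The quantity to control is
$$D(f)=[\hat{\mathcal R}^\sigma(f)-\hat{\mathcal R}^\sigma(f^*)]-[\mathcal R^\sigma(f)-\mathcal R^\sigma(f^*)].$$
The first lemma is the usual Rademacher bound with a penalty carried along. In our applications, the suprema are measurable by continuity and separability.

**Lemma 1.** *Fix $g\in\mathcal H_K$, a nonempty family $U$ of functions in $\mathcal H_K$, a map $\omega:U\to[0,\infty)$ and $u>0$. Let $\tau_i$ be independent uniform signs, independent of the sample, and let $W=\frac L{n\sigma^2}\sum_i\tau_iK(x_i,\cdot)$. With probability at least $1-e^{-u}$,*
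$$\sup_{h\in U}\{D(g+h)-\omega(h)\}\le E\sup_{h\in U}\{2\langle h,W\rangle_K-\omega(h)\}+\frac{\|\phi\|_\infty}\sigma\sqrt{\frac{2u}n}. \tag{6}$$

**Proof.** Call the left side $Z$, and put
$$\psi_h(x,y)=\frac1\sigma\phi\Big(\frac{y-g(x)-h(x)}\sigma\Big)-\frac1\sigma\phi\Big(\frac{y-f^*(x)}\sigma\Big).$$
Then $D(g+h)=\frac1n\sum_i\psi_h(z_i)-E\psi_h$ and $|\psi_h|\le\|\phi\|_\infty/\sigma$. Changing one observation changes $Z$ by at most $2\|\phi\|_\infty/(n\sigma)$, so it remains to bound $EZ$.

Let $(z_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry between $z_i$ and $z_i'$ give
$$EZ\le E\sup_h\Big\{\frac1n\sum_i\tau_i\big(\psi_h(z_i)-\psi_h(z_i')\big)-\omega(h)\Big\}\le E\sup_h\Big\{\frac2n\sum_i\tau_i\psi_h(z_i)-\omega(h)\Big\}.$$
The second step splits the supremum between the two samples, giving half of $\omega$ to each.

For one uniform sign $\tau$ and real functions $F,v$ on $U$,
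$$E\sup_h\{F(h)+\tau v(h)\}=\tfrac12\sup_{h,h'}\{F(h)+F(h')+|v(h)-v(h')|\}.$$
This quantity cannot decrease when the absolute increments of $v$ increase. We have $|\psi_h(z_i)-\psi_{h'}(z_i)|\le L\sigma^{-2}|h(x_i)-h'(x_i)|$. Conditioning on everything except $\tau_i$, we may therefore replace $\psi_h(z_i)$ by $L\sigma^{-2}h(x_i)$, one index at a time. The resulting sum is $2\langle h,W\rangle_K$. □

**Lemma 2.** *Let Assumption 1 hold, and let $\gamma\le1$. With probability at least $1-e^{-n\gamma^2}$, every $f\in\mathcal H_K$ with $\lambda\|f\|_K^2\le\|\phi\|_\infty/\sigma$ satisfies*
$$D(f)\le\lambda\|f\|_K^2+C\sqrt\gamma .$$

**Proof.** Take $m=\lceil n\gamma^2\rceil$. Since $n\gamma^2\ge\gamma^{-2\alpha}\ge1$, we have $\gamma^{-2\alpha}\le m\le2n\gamma^2$.

By the spectral theorem, $\mathcal H_K$ has an orthonormal basis consisting of eigenfunctions $e_\ell$ with $Ee_\ell(X)^2=b_\ell>0$ and, possibly, functions that vanish almost surely. Let $V$ be the span of the $e_\ell$ with $\ell\le m$, and let $Q$ be the orthogonal projection onto $V^\perp$. Parseval's identity gives
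$$E\|QK(X,\cdot)\|_K^2=\sum_{\ell>m}b_\ell\lesssim m\cdot m^{-1/\alpha}\le2n\gamma^4 .$$
Completing the square, and using the independence of the signs and (5), we obtain
$$E\sup_{h\in V^\perp}\{2\langle h,W\rangle_K-\lambda\|h\|_K^2\}=\frac{E\|QW\|_K^2}\lambda=\frac{L^2}{\lambda n\sigma^4}\sum_{\ell>m}b_\ell\lesssim\gamma. \tag{7}$$

The functions in the statement have norm at most $B=(\|\phi\|_\infty/(\lambda\sigma))^{1/2}\lesssim\gamma^{-9/8}$. Choose a $\gamma$-net $G$ of the ball of radius $B$ in $V$, with $|G|\le(1+2B/\gamma)^m$. Then
$$u:=n\gamma^2+\log|G|\lesssim n\gamma^2\log(2/\gamma)\lesssim n\gamma^{3/2},$$
so the last term of (6) is at most $C\gamma^{-1/4}\gamma^{3/4}=C\sqrt\gamma$.

Apply Lemma 1 to each $g\in G$, with $U=V^\perp$ and $\omega(h)=\lambda\|h\|_K^2$. By (7) and a union bound, with probability at least $1-e^{-n\gamma^2}$,
$$D(g+h)\le\lambda\|h\|_K^2+C\sqrt\gamma\qquad\text{for all }g\in G,\ h\in V^\perp .$$
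Given $f$ with $\|f\|_K\le B$, take $h=Qf$ and choose $g\in G$ with $\|f-h-g\|_K\le\gamma$. Then $\|h\|_K\le\|f\|_K$, and the Lipschitz property gives $|D(f)-D(g+h)|\le2L\gamma/\sigma^2\lesssim\sqrt\gamma$. The claim follows. □

We can now prove the error bound.

**Theorem 1.** *Let Assumption 1 hold, and let $\hat f$ be given by (2) and (4). For every $A\ge2$ and $\tilde p\ge p$, with probability at least $1-\tilde p^{-A}$,*
$$\mathcal R(f^*)-\mathcal R(\hat f)\le Cs\,\eta^{3/4}\sqrt\gamma=Cs\,\eta^{3/4}\max\Big\{\Big(\frac{A\log\tilde p}n\Big)^{\frac14},\ n^{-\frac1{4+4\alpha}}\Big\}. \tag{8}$$

**Proof.** By (5), it suffices to prove the bound $Cs\sigma^2$. Applying (1) with bandwidth one shows that $0\le\mathcal R\le\|\phi\|_\infty+M\mu/2$. This settles the cases $\gamma>1$ and $\lambda_1>1$, in which $\sigma\gtrsim1$. Assume therefore that $\gamma\le1$ and $\lambda_1\le1$. Then $\lambda_1+\lambda_2\le2\sqrt{\lambda_1}\lesssim\sigma^2$.

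Comparing $\hat f$ with $f^*$ in (2) and using (1) twice gives
$$\mathcal R(f^*)-\mathcal R(\hat f)\le M\mu\sigma^2+\Omega(f^*)+D(\hat f)-\Omega(\hat f). \tag{9}$$
By (3), the first two terms are at most $Cs\sigma^2$. Comparing $\hat f$ with $0$ in (2) gives
$$\lambda\|\hat f\|_K^2\le\Omega(\hat f)\le\|\phi\|_\infty/\sigma .$$
Hence Lemma 2 yields $D(\hat f)-\Omega(\hat f)\le C\sqrt\gamma\lesssim\sigma^2$, except on an event of probability at most $e^{-n\gamma^2}\le\tilde p^{-A}$. □

**Remark 1.** *Theorem 1 contains every bound in Theorem 1 of [8]. We read the misprints $\tilde d$ and $(A\log\tilde p)/c$ there as $\tilde p$ and $(A\log\tilde p)/n$. The first bound there is a constant times $sL\eta^{5/4}\sqrt{\gamma_n}$, with confidence $1-2\tilde p^{-A}$. It follows from (8) because $\eta\ge1$.*

*The later bounds absorb $s$ and $L$ into the constant. For $n\ge3$, the condition $\log\tilde p\ge2\log\log n$ of [8] keeps $a$ away from zero, so $\eta\lesssim\max\{\sqrt a,a/\sqrt n\}$. This gives the intermediate bounds. It also gives*
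$$\eta^{3/4}\sqrt\gamma\le\eta\sqrt\gamma\lesssim\max\Big\{\frac{a^{3/4}}{n^{1/4}},\ \frac{a^{1/2}}{n^{1/(4+4\alpha)}},\ \frac{a^{5/4}}{n^{3/4}},\ \frac a{n^{(3+2\alpha)/(4+4\alpha)}}\Big\}.$$
*The last bound in [8] has the same denominators, with the powers $7/8$, $1/2$, $3/2$, $5/4$ of $a$, so it follows too.*

In particular, for fixed $A$ and $\tilde p$ the rate is $\mathcal O(n^{-1/(4+4\alpha)})$. Neither the sup-norm condition (Assumption 2 of [8]) nor the restriction $\log p\le\sqrt n$ was used.

## 4. Evaluation under Componentwise Conditions

In [8], the normalization and the assumptions are stated for the additive space $\mathcal H_K$, and we have followed that statement. However, Lemma 4 there imposes the assumptions on each $\mathcal H_j$, and the final step absorbs sums over all $p$ components into a constant. We therefore treat the componentwise reading as well. Under it, the bound holds with a constant depending on $p$. That dependence can be removed by enlarging $\lambda_2$, but not with the parameters (4).

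The positive result is the familiar computation for $\ell_1$ combinations of kernels (compare [17]).

**Proposition 1.** *Replace Assumption 1 and the bound on $K$ by the sole condition $\sup_tK_j(t,t)\le1$ for each $j$. Then (8) holds with $p$ in place of $s$. It holds unchanged if $\lambda_2$ is increased by $\kappa(1+\sqrt{2\log p})$, where $\kappa=2L/(\sigma^2\sqrt n)$. In both cases the confidence is $1-\tilde p^{-A}$.*

**Proof.** As before, assume $\gamma,\lambda_1\le1$ and start from (9). Lemma 1 does not use the replaced conditions. Apply it with $g=0$, $U=\mathcal F$, $\omega(f)=\lambda_2\sum_j\|f_j\|_{K_j}$ and $u=n\gamma^2$. Maximizing over each component separately gives
$$D(\hat f)-\Omega(\hat f)\le r\sum_{j=1}^pE(\kappa T_j-\lambda_2)_++C\sqrt\gamma,\qquad T_j=\Big\|\frac1{\sqrt n}\sum_i\tau_iK_j(x_{ij},\cdot)\Big\|_{K_j}.$$
Since $ET_j\le(ET_j^2)^{1/2}\le1$ and $\kappa\lesssim\sqrt\gamma$, the first claim follows.

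Bounded differences gives $P(T_j>1+v)\le e^{-v^2/2}$ for $v>0$. With the larger $\lambda_2$, each summand is thus at most
$$\kappa\int_{\sqrt{2\log p}}^\infty e^{-v^2/2}\,dv\le2\kappa/p .$$
The term $\Omega(f^*)$ increases by at most $s\kappa(1+\sqrt{2\log p})\lesssim s\gamma/\sigma^2\lesssim s\sqrt\gamma$. This proves the second claim. □

**Proposition 2.** *There is a sequence of models with $p=\tilde p=n\to\infty$ and $f^*=0$ with the following properties. Each $K_j$ is bounded by one and satisfies both assumptions of [8] with constants one. Nevertheless, the excess risk of (2) with the parameters (4) exceeds a fixed positive number with probability tending to one.*

**Proof.** Let $n$ be a power of two, and let $X$ be uniform on the rows of an $n\times n$ Hadamard matrix. Take $K_j(t,t')=tt'$ on $[-1,1]$. Its only nonzero eigenvalue is one. The supremum, $L^2$, empirical and RKHS norms of $f_j(t)=\beta_jt$ all equal $|\beta_j|$. Thus the eigenvalue condition and the sup-norm condition $\|f_j\|_\infty\le\|f_j\|_2^{1-\alpha}\|f_j\|_{K_j}^\alpha$ hold with $\alpha=1/8$. Take $A=2$, the standard Gaussian density $\phi$, and independent noise with density $q(t)=\frac{35}{32}(1-t^2)_+^3$.

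For each row $x$, let $f^\circ(x)$ maximize $t\mapsto\sum_{i:x_i=x}\phi((y_i-t)/\sigma)$ over $\mathbb R$. Since $|y_i|\le1$, we can choose $|f^\circ(x)|\le1$. Orthogonality gives $f^\circ(x)=\langle\beta,x\rangle$ with $\|\beta\|_2\le1$, so $f^\circ\in\mathcal F$ and $\|\beta\|_1\le\sqrt n$. Here $\lambda_1=n^{-4/9+o(1)}$ and $\sigma=n^{-1/9+o(1)}$. Therefore (2) implies
$$\sigma\big[\hat{\mathcal R}^\sigma(f^\circ)-\hat{\mathcal R}^\sigma(\hat f)\big]\le\sigma(\lambda_1+\lambda_2)\sqrt n=n^{-1/18+o(1)}. \tag{10}$$
Every row contributes a nonnegative amount to the left side.

Call a row *isolated* if it is sampled exactly once and its response satisfies $|y|\ge1/2$. The expected number of isolated rows is at least $3c_0n$, where $c_0=P(|\epsilon|\ge1/2)/(3e)$. Changing one observation changes this number by at most two, so it is at least $2c_0n$ with probability tending to one.

An isolated row with $|\hat f|<1/4$ contributes at least $[\phi(0)-\phi(1/(4\sigma))]/n$ to (10). There are consequently only $o(n)$ such rows. With probability tending to one, $|\hat f|\ge1/4$ on at least $c_0n$ rows, and then
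$$\mathcal R(f^*)-\mathcal R(\hat f)\ge c_0\,[q(0)-q(1/4)]>0. \qquad\square$$

## 5. Conclusions

The error bound of Deng et al. [8] follows from the basic Rademacher inequality, one finite-dimensional net and a completed square. The argument keeps their estimator and parameters, removes their sup-norm assumption, and replaces $\eta^{5/4}$ by $\eta^{3/4}$. If the kernels are only normalized one at a time, the bound holds with a dimension-dependent constant, or with a dimension-free constant after the smoothness penalty is increased. We have not addressed the optimality of the rate or the consistency of variable selection.
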